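\documentclass[preprint, times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ptot}{p_{\mathrm{tot}}}

\begin{document}

\title{Approximation Schemes for Post-disaster Repair Scheduling in Radial and Reconfigurable Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After a severe storm, the order in which crews repair a distribution network determines how long each customer remains without power. Tan, Das, Arabshahi and Kirschen modeled this task as scheduling $m$ identical crews under group soft precedence constraints and gave a $(2-1/m)$-approximation for the total weighted energization time. We improve the ratio to $1+\varepsilon$, in time $2^{\poly(1/\varepsilon)}$ times a fixed polynomial in the input length, for every radial network and every number of crews. The guarantee also holds when each island has its own nonlinear harm function of polynomial growth. We then allow network reconfiguration, which they left for future work, and give a polynomial time approximation scheme for networks of bounded treewidth. Under standard complexity assumptions, neither kind of scheme can be strengthened: radial networks have no fully polynomial scheme even with two crews, and networks of treewidth two have no efficient scheme.
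\end{abstract}

\begin{keyword}
Power system resilience, Scheduling, Group soft precedence constraint, Approximation scheme, Network reconfiguration
\end{keyword}

\maketitle

\section{Introduction}

A hurricane or an ice storm can bring down far more distribution lines than a utility has crews. Some customers must then wait for days, and the repair schedule decides who they are.

The schedule has to take the switches of the network into account. Switches are expensive and therefore sparse, and they cut the network into \emph{islands} that may each contain many damaged lines. For safety, an island is energized only when all of its own lines have been repaired and it can be reached from the source through islands that are also fully repaired. The repairs themselves can be made in any order.

Tan, Das, Arabshahi and Kirschen~\cite{tan2019partial} introduced this model for radial networks. Their best performance guarantee approaches $2$ as the number of crews grows. In this work, we show that the optimal cost can be approximated to any desired accuracy in polynomial time, and we study how far this extends to networks in which an island can be fed along more than one path.

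\subsection{Related Work}

Repair scheduling is often treated by integer programming and dispatch rules; see, e.g.,~\cite{nurre2012}. For radial networks with a switch on every line, Tan et al.~\cite{tan2017full} proved strong $\mathcal{NP}$-hardness when the number of crews $m$ is part of the input, and gave approximation ratios of $2$ and $2-1/m$. The closest work to ours,~\cite{tan2019partial}, obtains the same ratios for arbitrary islands. We know of no better ratio for either model. For networks with cycles, a closely related single crew problem was introduced in~\cite{averbakh2012} and is $\mathcal{NP}$-hard already on cactus graphs~\cite{wang2022}.

The model contains makespan minimization and $P\mid\mid\sum w_jC_j$, both of which have approximation schemes~\cite{hochbaum1987,skutella2000,afrati1999,epstein2014}. When all islands are attached directly to the source, it becomes customer order scheduling~\cite{blocher1996}. That problem has $2$-approximations~\cite{yang2005,leung2006}, and Correa, Skutella and Verschae~\cite{correa2012} gave schemes for a constant number of machines, of orders, or of jobs per order. In a general feeder, an island also waits for all jobs upstream, so the groups of jobs that determine the energization times overlap. With arbitrary overlaps, no ratio below $2$ is possible under a variant of the Unique Games Conjecture~\cite{bansal2009,lindermayr2025}, so a scheme has to exploit the topology. Job-dependent nonlinear costs on one machine are studied in~\cite{hohn2014}.

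We use several known ideas. Cutting time into shifted geometric windows and starting afresh in each is due to Sitters~\cite{sitters2013}. Limiting how long a job can be postponed is a theme of~\cite{afrati1999}, and our way of doing so is a non-preemptive form of time sharing between two schedules, as used in~\cite{purohit2018}. Configurations of rounded jobs go back to~\cite{hochbaum1987}, and their use in a mixed integer linear program (MILP) with few integer variables follows Jansen~\cite{jansen2010}. Our rounding is a blockwise version of the basic solution argument for multidimensional knapsack~\cite{frieze1984}, in the manner of the Shapley--Folkman lemma. The lower bound for reconfigurable networks is similar in spirit to~\cite{kulik2010}.

\subsection{Our Results}

Let $|I|$ be the input length. A polynomial time approximation scheme (PTAS) achieves the ratio $1+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$. It is \emph{efficient} (an EPTAS) if it runs in time $F(1/\varepsilon)\,|I|^{O(1)}$ for a computable $F$, and \emph{fully polynomial} (an FPTAS) if $F$ is a polynomial.

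Section~\ref{sec:def} states the problem, allowing nonlinear harm and reconfiguration. Section~\ref{sec:window} reduces it to a problem with a constant number of due dates. Section~\ref{sec:radial} proves the main result, Theorem~\ref{thm:main}: radial networks have an EPTAS with running time $2^{\poly(1/\varepsilon)}|I|^{O(1)}$. Section~\ref{sec:meshed} gives a PTAS for reconfigurable networks of bounded treewidth, and Section~\ref{sec:hard} proves the lower bounds in the following table.

\begin{center}
\begin{tabular}{lll}
\hline
Network & Algorithm & Lower bound\\
\hline
Radial & EPTAS (previously $2-1/m$) & no FPTAS, even for $m=2$\\
Bounded treewidth & PTAS & no EPTAS, even for treewidth $2$\\
\hline
\end{tabular}
\end{center}

The obstacle that is specific to networks is that an unimportant island may supply a very important subtree, and so cannot be discarded when a fractional solution is rounded. We deal with it in two steps. First, a reference schedule caps the harm that postponing any island can cause. Second, we remove a constant number of islands so that every remaining component has a small total cap. Once the decisions for the removed islands are integral, rounding affects only a few components and does not spread downstream of them.

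\section{Problem Definition}
\label{sec:def}

Let $\mathcal{J}$ be the set of islands and $P$ the connected graph on $\mathcal{J}$ whose edges are the switches. The source lies in island $J_0$. Each damaged line is a job $j$ with a positive integer repair time $p_j$. It belongs to one island $J$, written $j\in J$, and an island may have no jobs. Let $\ptot=\sum_j p_j\geq 1$, and let $n$ be the number of islands plus the number of jobs. There are $m$ identical crews, and we may assume $m\le n$.

A schedule assigns each job to one crew, which repairs it without interruption and completes it at time $C_j$. A crew works on one job at a time. A \emph{partial schedule} may omit jobs, and these have $C_j=\infty$. The energization time of island $J$ is
\begin{align}
E_J=\min_{Q}\;\max_{J'\in Q}\;\max_{j\in J'}\;C_j, \label{eqn:E}
\end{align}
where $Q$ ranges over the paths from $J_0$ to $J$ in $P$, endpoints included, and an empty maximum is $0$.

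The network is \emph{radial} if $P$ is a tree. Then the path is unique, $P$ is the group soft precedence graph of~\cite{tan2019partial}, and eqn.~(\ref{eqn:E}) is their energization time. Otherwise the network is \emph{reconfigurable}. It can still be operated radially, by closing one switch for each newly energized island.

The cost of a schedule is the aggregate harm
\[
H=\sum_{J\in\mathcal{J}} f_J(E_J).
\]
Each $f_J$ is nondecreasing, has $f_J(0)=0$, and takes rational values at rational points that are computable in polynomial time. For a fixed integer $\alpha\ge1$, we require
\begin{align}
f_J(\lambda t)\le\lambda^{\alpha}f_J(t),\quad\forall\lambda\ge1,\ t\ge0. \label{eqn:growth}
\end{align}
The objective of~\cite{tan2019partial} is the case of \emph{linear harm}, $f_J(t)=\omega_Jt$ and $\alpha=1$. Hidden constants may depend on $\alpha$. We write $H^*$ and $E_J^*$ for the values in a fixed optimal schedule.

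An island joined to the source by a path without jobs always has $E_J=0$, so we set $f_J\equiv0$ for it. Every other island has $E_J\ge1$ in every schedule.

Call a set of islands \emph{rooted} if it is empty, or if it contains $J_0$ and induces a connected subgraph of $P$. The following is immediate from eqn.~(\ref{eqn:E}).

\begin{proposition}
\label{prop:rooted}
In any partial schedule and for any $t\geq0$, the set $\{J:E_J\le t\}$ is rooted and its jobs are complete by time $t$. It contains every rooted set whose jobs are complete by time $t$.
\end{proposition}

\section{A Window Decomposition Algorithm}
\label{sec:window}

In this section $P$ is arbitrary. Fix $0<\varepsilon\le1$. For an accuracy parameter $\delta$, define
\[
K=\delta^{-2},\qquad\gamma=1+5\delta,\qquad\eta=\delta^{\alpha+1},\qquad\rho=\gamma^{\alpha}(1+\delta)^{2\alpha}(1+3^{\alpha}\delta).
\]
We take $1/\delta$ to be the least positive integer for which $\rho\le1+\varepsilon/2$ and $\rho\delta\le\varepsilon/8$. Thus $1/\delta=O(1/\varepsilon)$.

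\subsection{The window problem}

An instance of the \emph{window problem} consists of the network, due dates $0<d_1<\dots<d_k$ with $k\le K$ and $d_k\le e^{1/\delta}d_1$, and penalties $\pi_{J,h}\ge0$ for $J\in\mathcal{J}$ and $1\le h\le k$. Let $\Pi=\sum_{J,h}\pi_{J,h}$.

A \emph{plan} is a chain $A_1\subseteq\dots\subseteq A_k$ of rooted sets, and its penalty is $\sum_h\sum_{J\notin A_h}\pi_{J,h}$. It is \emph{$\lambda$-feasible} if some partial schedule completes, for every $h$, all jobs of $A_h$ by time $\lambda d_h$. Such a partial schedule may be assumed to end by time $\lambda d_k$.

A \emph{window solver} returns a $\gamma$-feasible plan, together with a corresponding partial schedule, whose penalty exceeds that of the best $1$-feasible plan by at most $\eta\Pi$. Window solvers are constructed in Sections~\ref{sec:radial} and~\ref{sec:meshed}.

\subsection{An improvement algorithm and its performance bound}

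We first show that a reference schedule can be used to cap all energization times at little cost.

\begin{lemma}
\label{lem:merge}
Given a partial schedule $\mathbf{S}'$ and a schedule $\mathbf{S}^0$, one can construct in polynomial time a schedule without idle time in which
\[
E_J\le(1+\delta)\min\{E'_J,\;E^0_J/\delta\},\quad\forall J\in\mathcal{J}.
\]
\end{lemma}
\begin{proof}
Give job $j$ the key $\min\{C'_j,C^0_j/\delta\}$, and assign it to the crew that repairs it in the schedule attaining this minimum. Each crew works in ascending order of keys. Among the jobs of one crew with key at most $t$, those taken from $\mathbf{S}'$ have total length at most $t$ and those taken from $\mathbf{S}^0$ have total length at most $\delta t$. Hence $C_j\le(1+\delta)C'_j$ and $C_j\le(1+\delta)C^0_j/\delta$ for all $j$. Substitute each of these two bounds into eqn.~(\ref{eqn:E}).
\end{proof}

Let $\mathbf{S}^0$ be a schedule without idle time and $H^0$ its cost. Define the grid points $t_h=(1+\delta)^h$ for $h\ge0$, and let
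\[
g(x)=\min\{h\ge0:t_h\ge x\},\qquad G_J=g(E^0_J/\delta).
\]
Given a \emph{shift} $\sigma\in\{0,\dots,K-1\}$, call an index $b\ge0$ a \emph{break} if $b\equiv\sigma\pmod K$. Cut the sequence $0,1,\dots,\max_JG_J$ after every break, and call the pieces \emph{windows}. Finally, set
\begin{align}
T_h=t_h+\sum_{\text{breaks }b<h}t_b,\qquad
\pi_{J,h}=\begin{cases}f_J(T_{h+1})-f_J(T_h),&h<G_J,\\0,&h\ge G_J.\end{cases} \label{eqn:pi}
\end{align}
The sequence $T_h$ increases from $T_0=1$, so the penalties are nonnegative. A window has at most $K$ indices and $(1+\delta)^K\le e^{1/\delta}$. Its grid points and penalties therefore form an instance of the window problem.

\begin{algorithm}[ht]
\caption{Algorithm for improving a reference schedule $\mathbf{S}^0$}
\label{alg:improve}
\begin{algorithmic}
\STATE \textit{For each shift $\sigma$, apply the window solver to every window separately. Start the partial schedule of the window containing $h$ at time $\gamma(T_h-t_h)$. Keep only the first copy of each job, and call the result $\mathbf{S}'$. Merge $\mathbf{S}'$ with $\mathbf{S}^0$ by Lemma~\ref{lem:merge}. Return the cheapest of the $K$ schedules obtained.}
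\end{algorithmic}
\end{algorithm}

The starting time $\gamma(T_h-t_h)$ is the same for all indices $h$ of a window. After a window that ends with the break $b$, it increases by $\gamma t_b$, which is enough time for that window's partial schedule. Thus $\mathbf{S}'$ is a valid partial schedule.

\begin{lemma}
\label{lem:shift}
For every island $J$ and every $x\ge1$, the average of $f_J(T_{g(x)})$ over the $K$ shifts is at most $(1+\delta)^{\alpha}(1+3^{\alpha}\delta)f_J(x)$.
\end{lemma}
\begin{proof}
Write $g=g(x)$, so that $t_g\le(1+\delta)x$. We have $T_g=(1+X)t_g$, where $X=\sum_{\text{breaks }b<g}(1+\delta)^{b-g}$. Since $(1+\delta)^K\ge2$, we have $X\le2$, and convexity gives $(1+X)^\alpha\le1+3^\alpha X$. By eqn.~(\ref{eqn:growth}),
\[
f_J(T_g)\le(1+\delta)^\alpha(1+3^\alpha X)f_J(x).
\]
Each index is a break for exactly one shift, so the average of $X$ is at most $K^{-1}\sum_{i\ge1}(1+\delta)^{-i}=\delta$.
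\end{proof}

\begin{proposition}
\label{prop:improve}
Algorithm~\ref{alg:improve} returns a schedule of cost at most $\rho\,(H^*+\delta H^0)$.
\end{proposition}
\begin{proof}
Fix a shift, and let $A_h$ be the set returned by the solver for index $h$. Sets from different windows need not be nested. If $J\in A_h$, then Proposition~\ref{prop:rooted} gives $E'_J\le\gamma(T_h-t_h)+\gamma t_h=\gamma T_h$. Also, $E^0_J/\delta\le t_{G_J}\le T_{G_J}$.

Let $h_J$ be the least $h$ such that $J\in A_h$ or $h=G_J$. In either case, Lemma~\ref{lem:merge} gives $E_J\le(1+\delta)\gamma T_{h_J}$. The merged schedule therefore has cost
\begin{align}
H\le(1+\delta)^\alpha\gamma^\alpha\sum_Jf_J(T_{h_J}). \label{eqn:H}
\end{align}

By Proposition~\ref{prop:rooted}, the sets $A^*_h=\{J:E^*_J\le t_h\}$ form a $1$-feasible plan in each window. Moreover, $J\notin A_h^*$ exactly when $h<g(E_J^*)$. Consequently,
\begin{align*}
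\sum_Jf_J(T_{h_J})&\le\sum_Jf_J(1)+\sum_h\sum_{J\notin A_h}\pi_{J,h}\\
&\le\sum_Jf_J(1)+\sum_h\sum_{J\notin A^*_h}\pi_{J,h}+\eta\sum_{J,h}\pi_{J,h}\\
&\le\sum_Jf_J\big(T_{g(E^*_J)}\big)+\eta\sum_Jf_J\big(T_{g(E^0_J/\delta)}\big).
\end{align*}
The first and third inequalities follow by telescoping eqn.~(\ref{eqn:pi}). The second is the guarantee of the solver, summed over the windows.

Now average over the shifts. Lemma~\ref{lem:shift} applies to every island with $f_J\not\equiv0$, so by eqn.~(\ref{eqn:H}) the average cost is at most $\rho\,(H^*+\eta\sum_Jf_J(E^0_J/\delta))$. By eqn.~(\ref{eqn:growth}), $\eta f_J(E_J^0/\delta)\le\delta f_J(E_J^0)$. The best shift costs no more than the average.
\end{proof}

\begin{proposition}
\label{prop:reduction}
A schedule of cost at most $(1+\varepsilon)H^*$ can be computed with $\poly(|I|,1/\varepsilon)$ time and calls to a window solver.
\end{proposition}
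\begin{proof}
Start with any schedule without idle time. Every island with $f_J\not\equiv0$ has $E_J\le\ptot\le\ptot E^*_J$, so the cost is at most $\ptot^\alpha H^*$. Apply Algorithm~\ref{alg:improve} repeatedly, using each output as the next reference.

By Proposition~\ref{prop:improve} and the choice of $\delta$, a guarantee of $r$ becomes $1+\varepsilon/2+\varepsilon r/8$. This is at most $r/2$ if $r\ge4$, and at most $1+\varepsilon$ if $r\le4$. Hence $\lceil\alpha\log_2\ptot\rceil+1$ rounds suffice. In each round, $\max_JG_J=O(\delta^{-1}\log(\ptot/\delta))$, so the number of windows and the lengths of all numbers are polynomial in $|I|$ and $1/\varepsilon$.
\end{proof}

\section{MILP-based Algorithm for Radial Networks}
\label{sec:radial}

We first describe the feasibility of a plan, up to the factor $\gamma$, by a constant number of linear inequalities. This step holds for every graph $P$. We then use the tree to round a relaxation built on these inequalities.

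\subsection{Crew configurations}

Fix an instance of the window problem. Let $u_0=\delta d_1$ and $u_s=(1+\delta)^{s-1}u_0$ for $1\le s\le q$, where $q$ is the largest index with $u_q\le d_k$. Then $q=O(\delta^{-2})$. A job is \emph{small} if $p_j<u_0$ and \emph{oversized} if $p_j>d_k$. Every other job has a \emph{class} $s\ge1$, defined by $u_s\le p_j<(1+\delta)u_s$.

For $s\ge1$, let $a_{J,s}$ be the number of jobs of class $s$ in island $J$. Let $a_{J,0}$ be the total length of its small jobs divided by $u_0$, rounded down to a multiple of $1/n$.

A \emph{configuration} is an array $c=(c_{s,h})$ of nonnegative integers, for $0\le s\le q$ and $1\le h\le k$, that is nondecreasing in $h$ and satisfies
\begin{align}
\sum_{s=0}^qu_s\,c_{s,h}\le(1+\delta)d_h,\quad\forall h. \label{eqn:config}
\end{align}
It has $D=(q+1)k=O(\delta^{-4})$ entries, each at most $\Delta=\lceil2e^{1/\delta}/\delta\rceil$. Hence there are $2^{O(\delta^{-5})}$ configurations.

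A plan is \emph{packable} if $A_k$ has no oversized job and there are configurations $c^1,\dots,c^m$ such that
\begin{align}
\sum_{J\in A_h}a_{J,s}\le\sum_{i=1}^mc^i_{s,h},\quad\forall s,h. \label{eqn:packable}
\end{align}

\begin{lemma}
\label{lem:pack}
Every $1$-feasible plan is packable. Every packable plan is $\gamma$-feasible, and a corresponding partial schedule can be computed from $c^1,\dots,c^m$ in polynomial time.
\end{lemma}
\begin{proof}
A $1$-feasible plan has no oversized job. Take its partial schedule and consider the jobs that crew $i$ completes by $d_h$. For $s\geq1$, let $c^i_{s,h}$ count those of class $s$. Let $c^i_{0,h}$ be the total length of the small ones divided by $u_0$, rounded up to an integer. The left side of eqn.~(\ref{eqn:config}) is then at most $d_h+u_0\le(1+\delta)d_h$, and eqn.~(\ref{eqn:packable}) holds.

Conversely, take a packable plan and put $A_0=\emptyset$. In phase $h=1,\dots,k$, append the jobs of $A_h\setminus A_{h-1}$ to the crews one at a time, as follows.
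\begin{itemize}
\item A job of class $s$ goes to a crew $i$ that so far has fewer than $c^i_{s,h}$ jobs of this class. Such a crew exists by eqn.~(\ref{eqn:packable}).
\item A small job goes to a crew $i$ whose small jobs so far have total length less than $u_0(c^i_{0,h}+1)$. Such a crew exists because the small jobs of $A_h$, including the present one, have total length at most $u_0(1+\sum_{J\in A_h}a_{J,0})\le u_0\sum_i(c^i_{0,h}+1)$.
\end{itemize}
Configurations are nondecreasing in $h$. So after phase $h$, crew $i$ has at most $c^i_{s,h}$ jobs of each class $s$, and small jobs of total length at most $u_0(c^i_{0,h}+2)$. By eqn.~(\ref{eqn:config}), it finishes all of them by time $(1+\delta)^2d_h+2u_0\le\gamma d_h$.
\end{proof}

\subsection{A rounding algorithm and its performance bound}

We use two known results.

\begin{theorem}[Eisenbrand and Shmonin~\cite{eisenbrand2006}]
\label{thm:ES}
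Let $X\subset\mathbb{Z}^d$ be a finite set of vectors with entries of absolute value at most $\Delta$. Every nonnegative integer combination of vectors in $X$ is a nonnegative integer combination of at most $2d\log_2(4d\Delta)$ of them.
\end{theorem}

\begin{theorem}[Lenstra~\cite{lenstra1983}, Kannan~\cite{kannan1987}]
\label{thm:MILP}
A MILP of encoding length $L$ with $N$ integer variables can be solved optimally in time $2^{\poly(N)}L^{O(1)}$.
\end{theorem}

Apply Theorem~\ref{thm:ES} to the vectors $(c,1)\in\mathbb{Z}^{D+1}$, where $c$ is a configuration. It shows that at most $\nu=2(D+1)\log_2(4(D+1)\Delta)=O(\delta^{-5})$ distinct configurations are needed in eqn.~(\ref{eqn:packable}).

Now let $P$ be a tree with root $J_0$. Define the \emph{mass} of a set of islands $Q$ as $\sum_{J\in Q}\sum_h\pi_{J,h}$. The total mass is $\Pi$.

\begin{lemma}
\label{lem:sep}
One can find in polynomial time a set $M$ of at most $D/\eta$ islands such that every component of $P-M$ has mass at most $\eta\Pi/D$.
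\end{lemma}
\begin{proof}
While the remaining tree has mass greater than $\eta\Pi/D$, choose a deepest island whose remaining subtree has mass greater than $\eta\Pi/D$. Add that island to $M$ and delete its subtree. There are at most $D/\eta$ such steps. A component of $P-M$ is either what remains at the end, or the remaining subtree of a child of a chosen island at the time of its choice. In both cases its mass is at most $\eta\Pi/D$.
\end{proof}

For a nonempty set $\mathcal{C}$ of configurations, consider the following model:
\begin{subequations}
\label{eqn:milp}
\begin{align}
\underset{x,\,y}{\text{minimize}}\quad&\sum_{J,h}\pi_{J,h}\,(1-x_{J,h})\\
\text{subject to}\quad&0\le x_{J,1}\le\dots\le x_{J,k}\le1,&&\forall J \label{eqn:chain}\\
&x_{J,h}\le x_{J',h},&&\forall h,\ J'\text{ the parent of }J \label{eqn:parent}\\
&x_{J,k}=0,&&\forall J\text{ with an oversized job} \label{eqn:over}\\
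&\sum_Ja_{J,s}\,x_{J,h}\le\sum_{c\in\mathcal{C}}c_{s,h}\,y_c,&&\forall s,h \label{eqn:load}\\
&\sum_{c\in\mathcal{C}}y_c=m,\quad y\in\mathbb{Z}_{\ge0}^{\mathcal{C}}\\
&x_{J,h}\in\{0,1\},&&\forall J\in M,\ \forall h.
\end{align}
\end{subequations}
Here $x_{J,h}$ indicates that $J\in A_h$, and $y_c$ counts the crews with configuration $c$. Eqn.~(\ref{eqn:chain}) makes the sets nested, eqn.~(\ref{eqn:parent}) makes them rooted, and eqns.~(\ref{eqn:over}) and~(\ref{eqn:load}) express packability. The variables of islands outside $M$ may be fractional.

\begin{algorithm}[ht]
\caption{Window solver for radial networks}
\label{alg:radial}
\begin{algorithmic}
\STATE \textit{Compute $M$ by Lemma~\ref{lem:sep}. Solve model~(\ref{eqn:milp}) for every nonempty set $\mathcal{C}$ of at most $\nu$ configurations, and keep the best solution. Fix its integer variables and compute an optimal vertex $x$ of the remaining linear program. Return the plan $A_h=\{J:x_{J,h}=1\}$, scheduled by Lemma~\ref{lem:pack}.}
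\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:vertex}
At the vertex $x$ computed by Algorithm~\ref{alg:radial}, at most $D$ components of $P-M$ contain a fractional variable.
\end{lemma}
\begin{proof}
For each such component $Q$, define $z^Q_{J,h}=1$ if $J\in Q$ and $0<x_{J,h}<1$, and $z^Q_{J,h}=0$ otherwise. These vectors are nonzero and have disjoint supports. If there are more than $D$ of them, some linear combination $z\ne0$ satisfies the $D$ equations $\sum_Ja_{J,s}z_{J,h}=0$.

Moving $x$ along $\pm z$ changes no coordinate with an integer value, and it leaves eqn.~(\ref{eqn:load}) unchanged. Consider a tight inequality between two variables in eqn.~(\ref{eqn:chain}) or~(\ref{eqn:parent}). If their common value is an integer, $z$ vanishes on both. If it is fractional, they belong to equal or adjacent islands outside $M$, hence to one component, and $z$ has the same value on both.

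Thus all tight constraints remain tight, and $x\pm\lambda z$ is feasible for small $\lambda>0$. This is impossible at a vertex.
\end{proof}

\begin{proposition}
\label{prop:radial}
Algorithm~\ref{alg:radial} is a window solver for radial networks. Its running time is $2^{\poly(1/\varepsilon)}$ times a fixed polynomial in the length of its input.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:pack} and Theorem~\ref{thm:ES}, the best $1$-feasible plan gives a solution of model~(\ref{eqn:milp}) for one of the sets $\mathcal{C}$. So the objective value of $x$ is at most the penalty of that plan.

Rounding all coordinates of $x$ down preserves eqns.~(\ref{eqn:chain})--(\ref{eqn:over}). It also preserves eqn.~(\ref{eqn:load}), because $a_{J,s}\ge0$. The output is therefore a packable plan, and it is $\gamma$-feasible by Lemma~\ref{lem:pack}. Rounding increases the objective by at most the mass of the components that contain a fractional variable. By Lemmas~\ref{lem:sep} and~\ref{lem:vertex}, this mass is at most $D\cdot\eta\Pi/D=\eta\Pi$.

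There are $2^{O(\delta^{-10})}$ sets $\mathcal{C}$, and each model has at most $\nu+kD/\eta=\poly(1/\delta)$ integer variables. Theorem~\ref{thm:MILP} gives the running time.
\end{proof}

\begin{theorem}
\label{thm:main}
For radial networks with any number of crews, a schedule of cost at most $(1+\varepsilon)H^*$ can be computed deterministically in time $2^{\poly(1/\varepsilon)}|I|^{O(1)}$. In particular, minimizing $\sum_J\omega_JE_J$ under group soft precedence constraints admits an EPTAS.
\end{theorem}
\begin{proof}
Use the solver of Proposition~\ref{prop:radial} in Proposition~\ref{prop:reduction}.
\end{proof}

\section{A Dynamic Programming Algorithm for Reconfigurable Networks}
\label{sec:meshed}

When $P$ has cycles, a fractional solution may feed an island partly along one path and partly along another, and rounding down would disconnect it. For bounded treewidth, we can instead optimize over packable plans exactly.

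Recall that a tree decomposition of $P$ is a tree of sets of islands, called \emph{bags}. The two ends of each edge share a bag, and the bags containing any one island form a nonempty subtree. The treewidth is at most $\tau$ if there is a decomposition whose bags have at most $\tau+1$ islands. For fixed $\tau$, one can be found in linear time~\cite{bodlaender1996}.

To make connectivity a local condition, give each island a \emph{state} with three parts:
\begin{itemize}
\item a level $\ell_J\in\{1,\dots,k,\infty\}$, which must be $\infty$ if $J$ has an oversized job;
\item a rank $r_J\in\{1,\dots,n\}$;
\item a supplier $\phi_J$, which is a neighbor of $J$ if $J\ne J_0$ and $\ell_J<\infty$, and is undefined otherwise.
\end{itemize}
An assignment of states is \emph{consistent} if every ordered pair of adjacent islands satisfies
\begin{align}
\phi_J=J'\ \Longrightarrow\ \ell_{J'}\le\ell_J\ \text{ and }\ r_{J'}<r_J. \label{eqn:consistent}
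\end{align}

\begin{lemma}
\label{lem:states}
The chains $A_h=\{J:\ell_J\le h\}$ that arise from consistent assignments are exactly the plans without oversized jobs.
\end{lemma}
\begin{proof}
Follow suppliers from an island in $A_h$. The walk stays in $A_h$ and its ranks decrease, so it stops, and it can stop only at $J_0$. Hence $A_h$ is rooted.

Conversely, given a plan, let $\ell_J$ be the least $h$ with $J\in A_h$, or $\infty$ if there is none. Since the sets are rooted and nested, a graph search from $J_0$ can visit all of $A_1$, then the rest of $A_2$, and so on. Rank the islands of $A_k$ in order of discovery, and let $\phi_J$ be the island from which $J$ was discovered. The other ranks are arbitrary.
\end{proof}

\begin{proposition}
\label{prop:dp}
For fixed $\tau$ and $\varepsilon$, networks of treewidth at most $\tau$ have a polynomial time window solver.
\end{proposition}
\begin{proof}
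By Lemma~\ref{lem:pack}, it suffices to find a packable plan of minimum penalty together with its configurations.

An island $J$ contributes the penalty $\sum_{h<\ell_J}\pi_{J,h}$. It also contributes a \emph{load vector}, whose $(s,h)$ entry is $a_{J,s}$ if $h\ge\ell_J$ and $0$ otherwise. In any sum of load vectors of distinct islands, each entry is a multiple of $1/n$ in $[0,n]$. There are thus at most $(n^2+1)^D$ such sums.

Take a rooted tree decomposition with $O(n)$ bags in which every bag has at most two children. Charge each island to the highest bag containing it. For each bag $Y$, build a table indexed by states for the islands of $Y$ and a vector $v$. An entry holds the least total penalty of the islands charged at or below $Y$. The minimum is over all assignments of states to the islands in bags at or below $Y$ that extend the given states, satisfy eqn.~(\ref{eqn:consistent}) within each of these bags, and give the charged islands total load $v$.

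To fill the table, enumerate the states on $Y$ that satisfy eqn.~(\ref{eqn:consistent}). Combine them in all ways with one entry from each child that agrees with them on shared islands, and add the contributions of the islands charged to $Y$. This is correct because any island that occurs both inside and outside the subtree of a child lies in that child's bag and in $Y$. The number of operations is $(kn)^{O(\tau)}n^{O(D)}$. Every edge lies within a bag, so by Lemma~\ref{lem:states} the root table gives, for each total load, a cheapest plan without oversized jobs.

Finally, list all sums of $m$ configurations by adding one configuration at a time and keeping one representation of each sum. There are at most $(m\Delta+1)^D$ sums at each step. Return the cheapest plan whose total load is, entry by entry, at most one of the final sums.
\end{proof}

\begin{theorem}
\label{thm:meshed}
For every fixed $\tau$, repair scheduling with any number of crews admits a PTAS on reconfigurable networks of treewidth at most $\tau$.
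\end{theorem}
\begin{proof}
Use the solver of Proposition~\ref{prop:dp} in Proposition~\ref{prop:reduction}.
\end{proof}

\section{Complexity Analysis}
\label{sec:hard}

Both lower bounds hold for linear harm with positive weights. Removing idle time never increases the cost, so we consider only schedules without it. All their completion times are integers.

\subsection{Radial networks with a fixed number of crews}

\begin{theorem}
\label{thm:nofptas}
For every fixed $m\ge2$, minimizing $\sum_J\omega_JE_J$ in radial networks is strongly $\mathcal{NP}$-hard, even with at most one job per island. Hence there is no FPTAS unless $\mathcal{P}=\mathcal{NP}$.
\end{theorem}
\begin{proof}
We reduce from \textsc{3-Partition}, which is strongly $\mathcal{NP}$-hard~\cite{garey1979}. Given integers $b_1,\dots,b_{3z}$ in $(B/4,B/2)$ with sum $zB$, it asks for a partition into $z$ sets of sum $B$.

Let $L=mzB^2$, and let $P$ be a star whose center $J_0$ has no jobs. For each $i$ there is a \emph{light} leaf with one job of length $b_i$. There are also $z$ \emph{heavy} leaves, each with one job of length $L$ and $m-1$ jobs of length $L+B$. The weight $\omega_J$ is the total repair time of $J$.

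Given a schedule, sort the leaves by energization time. Let $W_J$ be the total repair time of the leaves up to and including $J$, so that $mE_J\ge W_J$. The sum $\sum_J\omega_JW_J$ equals $\Lambda=\frac12\ptot^2+\frac12\sum_J\omega_J^2$ for every order. Therefore
\begin{align}
mH=\Lambda+\sum_J\omega_J\,(mE_J-W_J). \label{eqn:slack}
\end{align}
We claim that a partition exists if and only if some schedule has $mH\le\Lambda+L$.

Given a partition, work in $z$ rounds of length $L+B$. In each round, the first crew repairs one set of light jobs and then the job of length $L$ of a heavy leaf, while the other crews repair the other jobs of that leaf. Then $mE_J-W_J$ is $0$ for heavy leaves and at most $mB$ for light leaves. The sum in eqn.~(\ref{eqn:slack}) is at most $zB\cdot mB=L$.

Conversely, suppose that $mH\le\Lambda+L$, and let $J_1,\dots,J_z$ be the heavy leaves in sorted order. Their weights exceed $L$, so $mE_{J_i}=W_{J_i}$ for all $i$. Hence during $[0,E_{J_i}]$ all crews are busy, and they perform exactly the jobs of the leaves up to $J_i$. It follows that the interval $[E_{J_{i-1}},E_{J_i}]$ is completely filled, on every crew, by whole jobs of $J_i$ and whole light jobs.

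This interval has length at least $L+B>zB$, so every crew has a job of $J_i$ in it, and thus exactly one. The crew with the job of length $L$ then has light jobs of total length at least $B$ in the interval. We obtain $z$ disjoint sets of light jobs, each of sum at least $B$. Since the total is $zB$, they form the required partition.

To obtain at most one job per island, replace each heavy leaf by a path of $m$ islands with one job each, and put all of its weight on the last. This changes the cost of no schedule. To make all weights positive, multiply them by $n\ptot+1$ and add $1$ to each. Since $\sum_JE_J\le n\ptot$, an optimal schedule for the new weights is optimal for the old ones. All numbers are polynomial in $z$ and $B$, so an FPTAS would solve \textsc{3-Partition} in pseudopolynomial time.
\end{proof}

\subsection{Reconfigurable networks}

\begin{theorem}
\label{thm:noeptas}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, minimizing $\sum_J\omega_JE_J$ with $m$ part of the input has no EPTAS on networks of treewidth at most two.
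\end{theorem}
\begin{proof}
We reduce from \textsc{Multicolored Clique}, which is $\mathrm{W}[1]$-hard with parameter $\kappa$~\cite{fellows2009}. The input is a graph with vertex classes $V_1,\dots,V_\kappa$, each numbered $1,\dots,N$, and we seek a clique with one vertex in each class. We may assume that $\kappa\ge2$ and that every two classes are joined by some edge.

Let $r=\kappa(\kappa-1)$ and $m=2Nr$. Number the ordered pairs $(a,b)$ of distinct classes by $e(a,b)\in\{1,\dots,r\}$. For $1\le e\le r$, $1\le x\le N$ and either sign, the \emph{packet} $Z^\pm(e,x)$ consists of
\begin{itemize}
\item $x$ jobs of length $10r\pm(3e-2)$,
\item $2(N-x)$ jobs of length $10r\pm(3e-1)$, and
\item $x$ jobs of length $10r\pm3e$.
\end{itemize}
For every $x$, it has $2N$ jobs of total length $2N(10r\pm(3e-1))$.

The network is a sequence of junction islands without jobs, from the source to a terminal island $J^\dagger$. Between consecutive junctions lies a \emph{stage}, whose islands are adjacent to these two junctions only. This graph has treewidth at most two. The stages are as follows.
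\begin{itemize}
\item For each class $a$, a stage has one island for each $x\in V_a$. It holds the packets $Z^+(e(a,b),x)$ for all $b\ne a$.
\item For each pair $a<b$, a stage has one island for each edge $xy$ with $x\in V_a$ and $y\in V_b$. It holds $Z^-(e(a,b),x)$ and $Z^-(e(b,a),y)$.
\end{itemize}

A path from the source to $J^\dagger$ selects one island in each stage. It therefore contains one positive and one negative packet for each $e$, which makes $2m$ jobs of total length $20rm$. These jobs can be completed by time $20r$ only if each crew receives a load of exactly $20r$ from them. All lengths lie in $[7r,13r]$, so each crew must receive two jobs, of lengths $10r+i$ and $10r-i$ for some $i$.

Packets with different $e$ use different lengths. Such a pairing thus exists if and only if, for every $e$, the two packets have the same $x$. This says exactly that each selected edge joins the selected vertices of its two classes. Hence $E_{J^\dagger}\le20r$ is achievable if there is a clique, and $E_{J^\dagger}\ge20r+1$ in every schedule otherwise.

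Give $J^\dagger$ the weight $w=4n\ptot$ and all other islands the weight $1$. Then $H^*\le w(20r+\frac14)$ if there is a clique, and $H^*\ge w(20r+1)$ otherwise. An EPTAS with $\varepsilon=1/(40r)$ separates the two cases in time $F(40r)\,|I|^{O(1)}$, and $r$ depends only on $\kappa$.
\end{proof}

Some restriction on the topology is needed even for a PTAS. Given a set system, attach to the source one island of weight $0$ with a unit job for each set. For each element, add an island of weight $1$ without jobs, adjacent to the sets that contain it. With one crew this is min-sum set cover, which is $\mathcal{NP}$-hard to approximate within any constant below $4$~\cite{feige2004}.

\section{Conclusion and Future Work}

We improved the guarantee for repair scheduling in partially automated radial networks from $2-1/m$ to $1+\varepsilon$, and extended it to nonlinear harm and to reconfigurable networks of bounded treewidth. The lower bounds show that an EPTAS is the strongest kind of scheme available for radial networks, and a PTAS for bounded treewidth.

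The dependence of our algorithms on $\varepsilon$ is too large for use during an actual restoration. A fast combinatorial rule with a ratio bounded away from $2$ would therefore be valuable. It also remains to include travel times between damage sites, and line capacities, which may limit the load that a reconfigured path can carry.

\begin{thebibliography}{99}

\bibitem{tan2019partial} Y.~Tan, A.~K. Das, P.~Arabshahi, D.~S. Kirschen, Post-disaster repair scheduling in partially automated electricity distribution networks, arXiv:1906.06461 (2019).

\bibitem{nurre2012} S.~G. Nurre, B.~Cavdaroglu, J.~E. Mitchell, T.~C. Sharkey, W.~A. Wallace, Restoring infrastructure systems: An integrated network design and scheduling (INDS) problem, European J. Oper. Res. 223 (2012).

\bibitem{tan2017full} Y.~Tan, F.~Qiu, A.~K. Das, D.~S. Kirschen, P.~Arabshahi, J.~Wang, Scheduling post-disaster repairs in electricity distribution networks, arXiv:1702.08382 (2017).

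\bibitem{averbakh2012} I.~Averbakh, J.~Pereira, The flowtime network construction problem, IIE Trans. 44 (2012).

\bibitem{wang2022} T.~Wang, I.~Averbakh, Network construction/restoration problems: cycles and complexity, J. Comb. Optim. 44 (2022).

\bibitem{hochbaum1987} D.~S. Hochbaum, D.~B. Shmoys, Using dual approximation algorithms for scheduling problems: theoretical and practical results, J. ACM 34 (1987).

\bibitem{skutella2000} M.~Skutella, G.~J. Woeginger, A PTAS for minimizing the total weighted completion time on identical parallel machines, Math. Oper. Res. 25 (2000).

\bibitem{afrati1999} F.~Afrati et al., Approximation schemes for minimizing average weighted completion time with release dates, in: Proc. FOCS, 1999.

\bibitem{epstein2014} L.~Epstein, A.~Levin, Minimum total weighted completion time: Faster approximation schemes, arXiv:1404.1059 (2014).

\bibitem{blocher1996} J.~D. Blocher, D.~Chhajed, The customer order lead-time problem on parallel machines, Naval Res. Logist. 43 (1996).

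\bibitem{yang2005} J.~Yang, M.~E. Posner, Scheduling parallel machines for the customer order problem, J. Sched. 8 (2005).

\bibitem{leung2006} J.~Y.-T. Leung, H.~Li, M.~Pinedo, Approximation algorithms for minimizing total weighted completion time of orders on identical machines in parallel, Naval Res. Logist. 53 (2006).

\bibitem{correa2012} J.~R. Correa, M.~Skutella, J.~Verschae, The power of preemption on unrelated machines and applications to scheduling orders, Math. Oper. Res. 37 (2012).

\bibitem{bansal2009} N.~Bansal, S.~Khot, Optimal long code test with one free bit, in: Proc. FOCS, 2009.

\bibitem{lindermayr2025} A.~Lindermayr, Z.~Liu, N.~Megow, Polytope scheduling with groups: Unified models and optimal guarantees, arXiv:2501.17682 (2025).

\bibitem{hohn2014} W.~H\"ohn, J.~Mestre, A.~Wiese, How unsplittable-flow-covering helps scheduling with job-dependent cost functions, arXiv:1403.1376 (2014).

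\bibitem{sitters2013} R.~Sitters, Polynomial time approximation schemes for the traveling repairman and other minimum latency problems, arXiv:1307.4289 (2013).

\bibitem{purohit2018} M.~Purohit, Z.~Svitkina, R.~Kumar, Improving online algorithms via ML predictions, in: Proc. NeurIPS, 2018.

\bibitem{jansen2010} K.~Jansen, An EPTAS for scheduling jobs on uniform processors: Using an MILP relaxation with a constant number of integral variables, SIAM J. Discrete Math. 24 (2010).

\bibitem{frieze1984} A.~M. Frieze, M.~R.~B. Clarke, Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: Worst-case and probabilistic analyses, European J. Oper. Res. 15 (1984).

\bibitem{kulik2010} A.~Kulik, H.~Shachnai, There is no EPTAS for two-dimensional knapsack, Inform. Process. Lett. 110 (2010).

\bibitem{eisenbrand2006} F.~Eisenbrand, G.~Shmonin, Carath\'eodory bounds for integer cones, Oper. Res. Lett. 34 (2006).

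\bibitem{lenstra1983} H.~W. Lenstra, Jr., Integer programming with a fixed number of variables, Math. Oper. Res. 8 (1983).

\bibitem{kannan1987} R.~Kannan, Minkowski's convex body theorem and integer programming, Math. Oper. Res. 12 (1987).

\bibitem{bodlaender1996} H.~L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM J. Comput. 25 (1996).

\bibitem{garey1979} M.~R. Garey, D.~S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, Freeman, 1979.

\bibitem{fellows2009} M.~R. Fellows, D.~Hermelin, F.~Rosamond, S.~Vialette, On the parameterized complexity of multiple-interval graph problems, Theoret. Comput. Sci. 410 (2009).

\bibitem{feige2004} U.~Feige, L.~Lov\'asz, P.~Tetali, Approximating min sum set cover, Algorithmica 40 (2004).

\end{thebibliography}

\end{document}
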